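\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bal}{\boldsymbol{\alpha}}

\begin{document}
\title{Fast rates for $l_1$ regularized deep neural networks\\ with small fan-in}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the $l_0$ constraint in the statistical theory of deep ReLU networks can be replaced by the ordinary $l_1$ penalty, or by weight decay, on bounded real parameters, provided that each neuron has few incoming connections. The connections are fixed in advance and may come from a butterfly, a random regular graph or any other expander. For overparametrized networks with fan-in $k$ and depth $L$, the penalized least squares estimator satisfies the oracle inequality of sparse networks up to a factor $k^{O(\sqrt L)}$. As a result, a single estimator attains the minimax rates of all compositional H\"older classes up to a factor $n^{o(1)}$, and up to a logarithmic factor if diagonal layers are inserted. For the in-sample error of the $l_1$ penalty the factor is sharp, apart from the constant in the exponent: the minimax exponents are attained if and only if $\sqrt L\ln k=o(\ln n)$. On wide fully connected networks of logarithmic depth, the same penalty is inconsistent in sample for every choice of the tuning parameter.
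\end{abstract}

\section{Introduction}
Optimal convergence rates for deep neural networks are usually obtained by counting parameters. Smooth functions can be approximated by ReLU networks with few nonzero weights (\cite{Y}, \cite{PV}), and the $\varepsilon$-entropy of networks with $s$ nonzero weights is linear in $s$ and logarithmic in $1/\varepsilon$. From these two facts it is deduced in \cite{SH} that least squares estimators over sparse networks attain, up to a logarithmic factor, the minimax rates for compositions of H\"older functions. One may also restrict the size of a fully connected network (\cite{KL}), and for H\"older balls this has recently led to rates without logarithmic factors (\cite{Na}). In applications, however, networks often have more parameters than there are observations, and they are regularized by a convex penalty, such as the $l_1$ norm of the parameters or weight decay. The problem of obtaining the entropy bound and the rates of \cite{SH} under $l_1$ regularization is put forward in \cite{B}. It is solved there for networks with parameters $\{0,\pm\frac12,\pm1,2\}$, whose $l_0$ and $l_1$ norms are equivalent. The parameter set is then discrete, and the question remains what the penalty achieves on real parameters.

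For fully connected networks with real parameters, \cite{TXL} penalizes a scale factor in front of a network of unit $l_1$ norm and obtains, up to logarithms, the rate $n^{-1/2}$. Other norm-controlled classes are studied in \cite{JWY}, \cite{NN} and, for compositional functions, in \cite{HFRP}. Norm-based generalization bounds of order $n^{-1/2}$ for networks on sparse graphs are given in \cite{GXGP}. Minimax or nearly minimax rates are available in more special situations. Shallow networks with norm penalties attain them for H\"older smoothness below $(d+3)/2$ (\cite{YZ}). The closest result to ours is that of \cite{ZW}: on a sum of many narrow parallel subnetworks, weight decay acts as an $l_{2/L}$ penalty on the coefficients of the sum, and the rates over Besov classes approach the minimax ones as the depth $L$ grows. Behind this is the fact that a convex penalty on the factors of a product is a concave penalty on the product (\cite{H}, \cite{KWBR}). The rates of \cite{SH} for all compositional classes are attained in \cite{OK} with the clipped $l_1$ penalty, which is a nonconvex approximation of the $l_0$ norm. We are not aware of an earlier result that gives them for a convex penalty on an overparametrized network.

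We show that the answer depends on the fan-in $k$, that is, on the number of connections entering a neuron. In a fully connected network, a large number of neurons with tiny weights can be added up in one step and amplified afterwards, so the $l_1$ norm hardly notices them. If the fan-in is small, collecting many neurons takes many layers. Unless one pays for large weights on the way, the signal is attenuated in each of those layers, and bounded weights cannot restore it. This gives an entropy bound for $l_1$ balls that grows more slowly than any power of $1/\varepsilon$. In the other direction, a fixed expanding pattern of connections contains a copy of every sparse network of moderate depth. Hence the $l_1$ penalty and weight decay satisfy an $l_0$ oracle inequality, for any design and without restricted eigenvalue or identifiability conditions. The loss is a factor $k^{O(\sqrt L)}$, and we prove a lower bound of the same form. Butterfly and expander patterns have been proposed for computational reasons (\cite{Dao}, \cite{PVN}); our results give a statistical reason to use them.

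\textit{Notation.} We write $\|f\|_\infty$ for the sup norm on the unit cube, $|\cdot|_\infty$ for the maximum norm of a vector, and $\mathcal N(\varepsilon,\mathcal F)$ for the covering number of $\mathcal F$ with respect to $\|\cdot\|_\infty$. For a vector or a matrix, $\|\cdot\|_q^q$ is the sum of the $q$-th powers of the absolute values of its entries. The ReLU function $\sigma(x)=(x)_+=x\lor0$ acts on vectors coordinatewise. The value of the constant $C$ may change from line to line.

\section{Main results}
We consider networks with $L$ hidden layers of width $p$,
\begin{equation}\label{net}
\bz_0=\bx\in[0,1]^d,\qquad \bz_j=\sigma(W_j\bz_{j-1}+\bb_j),\quad j=1,\dots,L,\qquad f_\theta(\bx)=W_{L+1}\bz_L+b_{L+1}.
\end{equation}
The vector $\theta$ consists of all weights and biases. Those of the layers $1,\dots,L$ are called hidden parameters, and the others output parameters. The bound that we wish to carry over to $l_1$ balls is the following (\cite{SH}, Lemma 5).

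\begin{thm}\label{old}
Let $\mathcal F$ be the set of networks \eqref{net} with $b_{L+1}=0$ and with at most $s$ nonzero parameters, all in $[-1,1]$. Then, with $V=2(d+1)(p+1)^L$,
$$\ln\mathcal N(\varepsilon,\mathcal F)\le(s+1)\ln\big(2\varepsilon^{-1}(L+1)V^2\big),\qquad\varepsilon\in(0,1].$$
\end{thm}

A \textit{wiring} with fan-in $k\ge2$ is a sequence of matrices $M_2,\dots,M_L\in\{0,1\}^{p\times p}$ and $M_{L+1}\in\{0,1\}^{1\times p}$ with at most $k$ ones in each row. Given a wiring, let $\Theta$ be the set of those $\theta$ for which
\begin{itemize}
\item $W_j$ vanishes wherever $M_j$ does, $j=2,\dots,L+1$;
\item all hidden parameters belong to $[-k,k]$.
\end{itemize}
The matrix $W_1$ may be full, and the size of the output parameters is not restricted. The set $\Theta$ is convex. We allow weights larger than $1$ so that a single path can amplify a signal, which is the role of the parameter $2$ in \cite{B}. Fix $q\in[1,2]$ and put
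$$\mathcal F_q(s)=\{f_\theta:\theta\in\Theta,\ \|\theta\|_q^q\le s\}.$$
The case $q=1$ is the $l_1$ regularization and the case $q=2$ is weight decay.

\begin{thm}\label{entropy}
There is a constant $C=C(d)$ such that the following holds for every wiring, every $s\ge1$ and every $\varepsilon\in(0,1]$. Let $\Lambda=L+\log_k(s/\varepsilon)$. If $\theta\in\Theta$ and $\|\theta\|_q^q\le s$, then all but at most $sk^{C\sqrt\Lambda}$ entries of $\theta$ can be set to zero so that $f_\theta$ changes by at most $\varepsilon$ in the sup norm. Moreover,
$$\ln\mathcal N(\varepsilon,\mathcal F_q(s))\le s\,k^{C\sqrt\Lambda}\ln(2p).$$
\end{thm}

To compare the two theorems, let $k$ be fixed, let $L=O(\ln n)$, and let $p$, $s$ and $1/\varepsilon$ be at most polynomial in $n$. Then the first bound is $O(s\ln^2n)$ and the second one is $se^{O(\sqrt{\ln n})}=sn^{o(1)}$.

For approximation we need the wiring to be well connected. Let $\kappa\in(0,1]$. We call a wiring $\kappa$-\textit{expanding} if all rows of $M_2,\dots,M_{L+1}$ and all columns of $M_2,\dots,M_L$ contain exactly $k$ ones, and
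\begin{equation}\label{exp}
\Big|k^{-r}(M_{j+r}\cdots M_{j+1})_{uv}-\frac1p\Big|\le k^{-\kappa r}\qquad\text{for all }u,v\text{ and }1\le j<j+r\le L.
\end{equation}
The matrix entry in \eqref{exp} is the number of paths from the neuron $v$ of layer $j$ to the neuron $u$ of layer $j+r$. We put
$$h=\lceil\kappa^{-1}\log_k(2p)\rceil,$$
so that any two hidden neurons that are $r\ge h$ layers apart are joined by at least $k^r/(2p)$ paths. There are three basic examples.
\begin{itemize}
\item \textit{Butterflies.} Let $p=k^m$, index the neurons by the words of length $m$ in $k$ letters, and let $M_j$ join the words that agree outside the position $j$ modulo $m$. The normalized entries in \eqref{exp} equal $0$ or $k^{-r}$ for $r\le m$, and $1/p$ for $r\ge m$. Thus $\kappa=1$.
\item \textit{Expanders.} Condition \eqref{exp} holds if the second singular value of each $M_j/k$ is at most $k^{-\kappa}$. For fixed $k\ge3$, the second singular value of the adjacency matrix of a uniformly random $k$-regular graph on $p$ vertices is at most $2\sqrt{k-1}+o(1)$ with probability tending to $1$ (\cite{Fr}, \cite{Bo}). Using this matrix in all layers, we may take $\kappa=1/20$.
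\item \textit{Fully connected networks.} Here $k=p$, $\kappa=1$ and $h=2$.
\end{itemize}
We will also use the \textit{stretched} version of a wiring, which is a form of the weight factorization of \cite{H} and \cite{KWBR}. It is obtained by inserting, after each hidden layer, $L$ further ReLU layers with diagonal weight matrices and with parameters in $[-1,1]$. The new parameters are included in $\theta$, while $L$ still denotes the depth before stretching.

\medskip
\textbf{Application to nonparametric regression}. Suppose that we observe $n$ independent copies $(\bX_i,Y_i)$ of a pair $(\bX,Y)$ with
$$Y=f_0(\bX)+\epsilon.$$
Here $\bX$ has an arbitrary distribution on $[0,1]^d$, the noise $\epsilon$ is standard normal and independent of $\bX$, and $\|f_0\|_\infty\le F$ with $F\ge1$. Write $\|f\|^2=\EX f(\bX)^2$, and let $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ be the empirical norm and inner product. For $\lambda>0$ let
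\begin{equation}\label{est}
\hat\theta\in\argmin_{\theta\in\Theta}\bigg\{\frac1n\sum_{i=1}^n(Y_i-f_\theta(\bX_i))^2+\lambda\|\theta\|_q^q\bigg\},\qquad\hat f=f_{\hat\theta}.
\end{equation}
With $T_F$ denoting truncation to $[-F,F]$, the in-sample error and the prediction error are
$$R_n(\hat f,f_0)=\EX\|\hat f-f_0\|_n^2,\qquad R(\hat f,f_0)=\EX\|T_F\hat f-f_0\|^2.$$
We compare $\hat f$ with sparse networks that are not subject to any wiring. Let $\mathcal G(L_0)$ be the set of all ReLU networks with at most $L_0$ hidden layers, of arbitrary widths, with parameters in $[-p,p]$. Let $s(g)$ be the number of nonzero parameters of $g\in\mathcal G(L_0)$.

\begin{thm}\label{oracle}
There are constants $C_1(d)$, $C_2(d,F)$ and $n_0(d,F,\kappa)$ with the following property. Let $n\ge n_0$ and let the wiring be $\kappa$-expanding, with $p\ge n^3$ and $L\ge5(L_0+1)h$. If $\lambda\ge k^{C_1\sqrt L}/n$, then
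\begin{equation}\label{or}
R_n(\hat f,f_0)+R(\hat f,f_0)\le C_2\inf_{g\in\mathcal G(L_0)}\Big\{\|g-f_0\|^2+\lambda k^2L\,(s(g)+1)\Big\}.
\end{equation}
For the stretched wiring and $\lambda\ge k^{C_1}L^2/n$, the same inequality holds with $k^2L^2$ in place of $k^2L$.
\end{thm}

A \textit{composition class} (\cite{SH}) consists of the functions $f_0=g_J\circ\dots\circ g_0$ on $[0,1]^d$, where the maps $g_i$ act between given bounded cubes and each component of $g_i$ depends on $t_i$ of its variables and belongs to a given $\beta_i$-H\"older ball. We take $F$ to be a bound for the functions of the class, and put
$$\beta_i^*=\beta_i\prod_{j>i}(\beta_j\wedge1),\qquad\phi_n=\max_{0\le i\le J}n^{-\frac{2\beta_i^*}{2\beta_i^*+t_i}}.$$
Under the nondegeneracy conditions of \cite{SH}, Theorem 3, no estimator has a worst-case prediction error of smaller order than $\phi_n$. H\"older balls correspond to $J=0$.

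\begin{cor}\label{rates}
Fix a composition class and $\kappa$. Let the wiring be $\kappa$-expanding with $p\ge n^3$, let $L/h$ exceed a constant depending on the class, and take the smallest $\lambda$ allowed in Theorem \ref{oracle}. Then, for large $n$ and uniformly over the class,
$$R_n(\hat f,f_0)+R(\hat f,f_0)\le\phi_n\,k^{C\sqrt L},$$
where $C$ depends only on the class. For the stretched wiring the bound is $\phi_nk^CL^4$.
\end{cor}

For example, if $k$ is fixed, $p$ is polynomial in $n$ and $L$ is a large multiple of $\ln n$, the two bounds are
$$\phi_ne^{O(\sqrt{\ln n})}\qquad\text{and}\qquad O(\phi_n\ln^4n).$$
The bound of \cite{SH} under an $l_0$ constraint is $O(\phi_n\ln^3n)$. With $L=\lceil\ln n\ln\ln n\rceil$, neither the network nor $\lambda$ depends on the class, so the same minimizer \eqref{est} has the rate $\phi_nn^{o(1)}$ on every composition class. By \eqref{or} it also has the rate $n^{-1+o(1)}$ if $f_0$ is a fixed ReLU network. These rates are due to the penalty: by Lemma \ref{interp} below, the wiring by itself does not prevent interpolation of the data.

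The next theorem describes a range of regression functions for which the estimator is no better than a constant, however $\lambda$ is chosen.

\begin{thm}\label{lower}
Let $q=1$, let $\bX$ be uniform on $[0,1]^d$, and let the wiring be $\kappa$-expanding, with $p\ge n^3$ and $L\ge14h$. Consider either of the following cases:
\begin{itemize}
\item[\rm(i)] $L\ge256\kappa^{-2}$ and $\gamma^2=(k^{\sqrt L}\wedge n)^{\kappa/8}/(256n)$;
\item[\rm(ii)] the bound $k$ on the hidden parameters is replaced by any $B\in[n^{14h/L},\infty]$, and $\gamma^2=n^{-16h/L}/256$.
\end{itemize}
Then, with probability tending to $1$ as $n\to\infty$, for all $f_0$ with $\|f_0\|_\infty\le\gamma$, all $\lambda>0$ and all minimizers in \eqref{est},
\begin{equation}\label{low}
\|\hat f-f_0\|_n\ge\min_{b\in\mathbb R}\|f_0-b\|_n-\frac1n.
\end{equation}
\end{thm}

In particular, for $f_0(\bx)=\gamma x_1$ and large $n$ we have $R_n(\hat f,f_0)\ge\gamma^2/20$, even if $\lambda$ depends on the data. This $f_0$ is a network with one nonzero parameter. So, by case (i), the factor $k^{O(\sqrt L)}$ that is lost in \eqref{or} can be improved only in the constant of the exponent, until it reaches a power of $n$. We also get the following criterion.

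\begin{cor}\label{iff}
Let $q=1$, let $\bX$ be uniform, and consider a sequence of $\kappa$-expanding wirings with fixed $\kappa$, $p\ge n^3$ and $L/h\to\infty$. There is a choice of $\lambda$ for which $R_n(\hat f,f_0)\le\phi_nn^{o(1)}$ uniformly over each composition class if and only if
$$\sqrt L\,\ln k=o(\ln n).$$
\end{cor}

If $p$ is polynomial in $n$, then $h$ is of order $\ln n/\ln k$, so a suitable depth exists exactly when $k=n^{o(1)}$. For fixed $k$ the condition reads $L=o(\ln^2n)$.

\begin{remark}
Case {\rm(ii)} shows that neither the small fan-in nor the bound on the parameters can be dropped. For fully connected networks with $p\ge n^3$, $L\ge28$ and $B\in\{p,\infty\}$, the worst-case in-sample error over linear functions is at least of order $n^{-32/L}$. If $L\ge28\log_2n$, then for every $B\in[2,\infty]$ the estimator is inconsistent in sample at $f_0(\bx)=x_1/32$. This does not contradict \cite{TXL}, where the penalty is applied to a scale factor. For small fan-in and unbounded parameters, no polynomial rate is possible when $L/h\to\infty$.
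\end{remark}

\begin{remark}
As in \cite{B}, the estimator is a global minimizer, and we make no claim about computing it. The upper bounds hold for both errors and for all $q\in[1,2]$. The lower bounds are proved only for the in-sample error and $q=1$.
\end{remark}

\section{Proofs}
Theorem \ref{entropy} is proved by deleting the neurons that have no large weight shortly after them. For Theorem \ref{oracle} we place an arbitrary sparse network inside the wiring and apply a standard argument for penalized least squares. For Theorem \ref{lower} we build a network with small $l_1$ norm that interpolates the data. It forces $\lambda$ to be large, and a large $\lambda$ removes weak signals. All paths below are directed paths of the wiring.

In order to treat ordinary and stretched wirings together, consider networks with $T$ hidden layers and numbers $k_1=k$ and $k_2,\dots,k_{T+1}\in\{1,k\}$. Assume that the layer $j\ge2$ has fan-in at most $k_j$ and that the parameters of the layer $j\le T$ belong to $[-k_j,k_j]$. Put
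$$K_j=\prod_{i\le j}k_i^2,\qquad D=(T+1)(T+d+1)K_{T+1},$$
and let $G_r$ be the largest product of at most $r$ consecutive numbers $k_j$.

\begin{lemma}\label{prune}
Let $s\ge1$, $\varepsilon\in(0,1]$, $r\in\mathbb N$ and
$$N=2(k+d+1)(r+1)\,G_r\,(2Ds/\varepsilon)^{2/r}\,s.$$
If $\|\theta\|_q^q\le s$, then all but at most $N$ entries of $\theta$ can be set to zero so that $f_\theta$ changes by at most $\varepsilon/2$. Moreover, $\ln\mathcal N(\varepsilon,\mathcal F_q(s))\le N\ln(5pD^2s^2/\varepsilon)$.
\end{lemma}

\begin{proof}
All entries of $\theta$ are at most $s$ in absolute value. Since $|\bz_1|_\infty\le k_1(d+1)$ and $|\bz_j|_\infty\le k_j^2|\bz_{j-1}|_\infty+k_j$ for $j\ge2$, we have
\begin{equation}\label{act}
|\bz_j|_\infty\le(d+j)K_j,\qquad j=1,\dots,T.
\end{equation}
Let $t=(\varepsilon/(2Ds))^{1/r}\le1$. Call a neuron \textit{large} if it is the output neuron or has an incoming weight of absolute value greater than $t$. There are at most $1+st^{-q}\le2st^{-2}$ large neurons. We keep a neuron if a path with at most $r$ edges, possibly none, leads from it to a large neuron. We delete all other neurons by setting their incoming weights and their biases to zero. Each large neuron accounts for at most $(r+1)G_r$ kept neurons, and each neuron has at most $k+d+1$ parameters. So at most $N$ parameters remain.

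Fix $\bx$ and let $e(u)$ be the absolute change of the value of the neuron $u$. If $u$ is deleted, then $e(u)$ is bounded by \eqref{act}. If $u$ is kept, then $e(u)\le\sum_v|w_{uv}|e(v)$, where $w_{uv}$ are its incoming weights and $e=0$ at the inputs. Apply this inequality repeatedly, starting from the output. The change of $f_\theta(\bx)$ is then bounded by a sum over the paths from deleted neurons to the output, in which a path starting at $v$ contributes $e(v)$ times the product of the absolute values of its weights.

Consider such a path starting in layer $j$. It has more than $r$ edges, and its first $r$ edges end in neurons that are not large. Hence the product of its weights is at most $t^rs\prod_{j<i\le T}k_i$ in absolute value. There are at most $\prod_{j<i\le T+1}k_i$ paths from layer $j$ to the output. Therefore $f_\theta$ changes by at most
$$\sum_{j=1}^T(d+j)K_{T+1}\,s\,t^r\le Dst^r=\varepsilon/2.$$

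Now round the remaining parameters towards zero to multiples of $\eta=\varepsilon/(2Ds)$. The resulting changes $e_j$ of $\bz_j$ in the maximum norm satisfy $e_1\le\eta(d+1)$ and $e_j\le k_j^2e_{j-1}+\eta(k_j|\bz_{j-1}|_\infty+1)$. By \eqref{act} and induction, $e_j\le\eta j(d+j)K_j$. So the output changes by at most
$$k_{T+1}s\,e_T+\eta(k_{T+1}|\bz_T|_\infty+1)\le\eta sD=\varepsilon/2.$$
The rounded vector is described by at most $N$ pairs of a position and a value. There are at most $(T+1)p(k+d+1)\le pD$ positions and at most $2s/\eta+1\le5Ds^2/\varepsilon$ values, zero included. This gives the entropy bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{entropy}]
Apply Lemma \ref{prune} with $T=L$, all $k_j=k$ and $r=\lceil\sqrt\Lambda\rceil$. Then $G_r\le k^r$ and $2Ds/\varepsilon\le k^{C\Lambda}$, so that $N\le sk^{C\sqrt\Lambda}$. Also, $\ln(5pD^2s^2/\varepsilon)\le C\Lambda\ln k\ln(2p)$, and $\Lambda\ln k\le k^{2\sqrt\Lambda}$.
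\end{proof}

We next show that an expanding wiring contains every sparse network. The use of random intermediate positions goes back to the routing scheme of \cite{VB}. For butterflies, a related representation of sparse matrices is given in \cite{Dao}.

\begin{lemma}\label{embed}
Let the wiring be $\kappa$-expanding with $L\ge5(L_0+1)h$. Let $g\in\mathcal G(L_0)$ and $S=d+8(s(g)+1)$, and assume that $p>(h+1)S^2\lor F$. Then there is $\theta\in\Theta$ with
$$f_\theta=g\lor(-F)\qquad\text{and}\qquad\|\theta\|_q^q\le C(d,F)\,k^2L\,(s(g)+1).$$
For the stretched wiring the same holds with $k^2L^2$ in place of $k^2L$.
\end{lemma}

\begin{proof}
Discard the hidden neurons of $g$ whose incoming weights and bias are all zero. Then $\sigma(g+F)$ is computed by $m\le L_0+1$ ReLU layers with at most $s(g)+1$ neurons, at most $s(g)$ nonzero weights, and parameters in $[-2p,2p]$. Divide all weights by $2p$, and the biases of layer $j$ by $(2p)^j$. We get a network with parameters in $[-1,1]$ that computes $(2p)^{-m}\sigma(g+F)$.

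We split each layer of this network into three steps.
\begin{itemize}
\item[(a)] For each nonzero weight $w_{vu}$, form a copy $y_{vu}$ of the value of $u$.
\item[(b)] For each neuron $v$, form the two sums $v^\pm=\sum_{u:\,\pm w_{vu}>0}|w_{vu}|\,y_{vu}$.
\item[(c)] Form $v=\sigma(v^+-v^-+b_v)$, where $b_v$ is the bias of $v$.
\end{itemize}
This gives a graph with levels $0,\dots,3m$, where level $0$ consists of the inputs. We call its vertices nodes and its edges links. The total number of nodes and links is at most $S$, and the values of all nodes are nonnegative. In each step, the graph formed by the two adjacent levels is a disjoint union of stars, where an isolated node counts as a star.

Place each node of level $i$ at a uniformly random neuron of layer $1+ih$, independently of the other nodes. Given these positions, replace each link, independently, by a uniformly random path between its endpoints. By \eqref{exp}, a link is mapped to any given path with probability at most $p^{-2}\cdot2pk^{-h}$. Exactly $k^h$ paths across the layers of a step pass through a given neuron of those layers. Hence the image of a link contains a given neuron with probability at most $2/p$.

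Within one step, two nodes or links from different stars have independent images, and these images meet with probability at most $2(h+1)/p$. Two nodes of the same level have the same position with probability $1/p$. There are at most $S^2/2$ pairs in all, and $(h+1)S^2<p$. So we can fix an outcome in which the nodes have distinct positions and, in every step, different stars have disjoint images.

Each star is now computed inside its own image, and all parameters not mentioned are zero. In a step (a), each neuron of the image, except the center, selects one incoming edge of the image and gives it the weight $1$. Then all these neurons carry the value of the center. In a step (b), each neuron of the image, except the center, selects one outgoing edge of the image, so that each leaf has a unique route to the center. The edge leaving $y_{vu}$ gets the weight $|w_{vu}|$ and the other selected edges get the weight $1$. All partial sums are nonnegative and so are not changed by $\sigma$. In a step (c), we copy $v^+$ and $v^-$ along their paths up to the first common neuron, compute $\sigma(v^+-v^-+b_v)$ there, and copy the result along one of the paths. The nodes of level $0$ are computed in layer $1$ as $\sigma(x_i)=x_i$. So far we have used at most $Sh$ nonzero parameters, all in $[-1,1]$.

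The last node lies in the layer $L_1=1+3mh$, and $L-L_1\ge mh$. Join it by a path to a neuron of layer $L$ that is connected to the output. Give each edge of this path the weight $(2p)^{m/(L-L_1)}\le(2p)^{1/h}\le k$. With output weight $1$ and output bias $-F$ we obtain $f_\theta=\sigma(g+F)-F=g\lor(-F)$ and
$$\|\theta\|_q^q\le Sh+k^2L+1+F^2.$$
In the stretched wiring, each of the at most $Sh+L$ hidden neurons with nonzero parameters is followed by $L$ further weights equal to $1$.
\end{proof}

The next lemma is a standard bound for penalized least squares. We prove it in the form that we need.

\begin{lemma}\label{stat}
Let $n\ge2$ and $H\ge1$, and suppose that $\ln\mathcal N(1/n,\mathcal F_q(s))\le Hs$ for $s=1,\dots,n^2$. If $\lambda\ge16H/n$, then
$$R_n(\hat f,f_0)+R(\hat f,f_0)\le C(F)\inf_{\theta\in\Theta}\big\{\|f_\theta-f_0\|^2+\lambda(\|\theta\|_q^q+1)\big\}.$$
\end{lemma}

\begin{proof}
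Let $\mathcal C_s$ be a $1/n$-cover of $\mathcal F_q(s)$ with at most $e^{Hs}$ elements. For a function $g$ put $\varphi_g=(T_Fg-f_0)^2/(4F^2)\in[0,1]$. With the maxima taken over $s\le n^2$ and $g\in\mathcal C_s$, define
\begin{align*}
Z_1&=\max\Big\{2\langle\epsilon,g-f_0\rangle_n-\frac12\|g-f_0\|_n^2-\frac{8Hs}n\Big\},\\
Z_2&=\max\Big\{\frac12\EX\varphi_g(\bX)-\frac1n\sum_{i=1}^n\varphi_g(\bX_i)-\frac{2Hs}n\Big\}.
\end{align*}
We have $\EX e^{a\epsilon/2-a^2/8}=1$ for $a\in\mathbb R$, and $e^{-y}\le1-y/2$ for $y\in[0,1]$. It follows that $\EX e^{nZ_1/4}$ and $\EX e^{nZ_2}$ are both at most $\sum_{s\ge1}e^{-Hs}\le1$. Thus $\EX(Z_1)_+\le4/n$ and $\EX(Z_2)_+\le1/n$.

Comparing $\hat\theta$ with $0$ gives
\begin{equation}\label{zero}
\|Y-\hat f\|_n^2+\lambda\|\hat\theta\|_q^q\le\|Y\|_n^2.
\end{equation}
Let $\Omega=\{\|Y\|_n^2\le n\}$. By Markov's inequality for $\|Y\|_n^4$, its complement has probability at most $C/n^2$. By \eqref{zero}, $\|\hat f-f_0\|_n\le\|Y\|_n+\|\epsilon\|_n$. So, by the Cauchy--Schwarz inequality, the complement of $\Omega$ contributes at most $C/n\le C\lambda$ to both errors.

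On $\Omega$ the number $\hat s=\lfloor\|\hat\theta\|_q^q\rfloor+1$ is at most $n^2$, again by \eqref{zero}. Choose $\hat g\in\mathcal C_{\hat s}$ with $\|\hat g-\hat f\|_\infty\le1/n$. Then
\begin{align*}
2\langle\epsilon,\hat f-f_0\rangle_n&\le\frac12\Big(\|\hat f-f_0\|_n+\frac1n\Big)^2+\frac{8H\hat s}n+Z_1+\frac{2\|\epsilon\|_n}n\\
&\le\frac34\|\hat f-f_0\|_n^2+\frac{\lambda\hat s}2+Z_1+\frac{2\|\epsilon\|_n+2}n.
\end{align*}
Hence, comparing $\hat\theta$ with a fixed $\theta\in\Theta$,
$$\frac14\|\hat f-f_0\|_n^2+\frac{\lambda\hat s}2\le\|f_\theta-f_0\|_n^2+\lambda(\|\theta\|_q^q+1)+2|\langle\epsilon,f_\theta-f_0\rangle_n|+(Z_1)_++\frac{2\|\epsilon\|_n+2}n.$$
Since $2\EX|\langle\epsilon,f_\theta-f_0\rangle_n|\le\|f_\theta-f_0\|^2+1/n$, the expectation of the right side is at most $2\|f_\theta-f_0\|^2+\lambda(\|\theta\|_q^q+2)$. This bounds $R_n$, and also the expectation of $\lambda\hat s$ on $\Omega$. Finally, on $\Omega$ the definition of $Z_2$ gives
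$$\|T_F\hat g-f_0\|^2\le2\|\hat g-f_0\|_n^2+F^2\lambda\hat s+8F^2Z_2.$$
As $\|\hat g-\hat f\|_\infty\le1/n$, the bound for $R$ follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{oracle}]
Let $s\le n^2$ and $\varepsilon=1/n$. Then $s/\varepsilon\le2p\le k^L$. In Theorem \ref{entropy} we therefore have $\Lambda\le2L$ and $\ln(2p)\le L\ln k\le k^{2\sqrt L}$, so Lemma \ref{stat} applies with $H=k^{C\sqrt L}$.

For the stretched wiring use Lemma \ref{prune} with $T=L(L+1)$, $r=L$, and $k_j=1$ in the inserted layers. Then $G_r=k$ and $2Ds/\varepsilon\le k^{CL}$. Hence $N\le k^CLs$, and Lemma \ref{stat} applies with $H=k^CL^2$.

If $s(g)\le n$, the condition of Lemma \ref{embed} holds for $n\ge n_0$, because $S^2\le Cp^{2/3}$ and $h\le1+\kappa^{-1}\log_2(2p)$. We insert the vector $\theta$ from that lemma into Lemma \ref{stat} and use $|g\lor(-F)-f_0|\le|g-f_0|$. If $s(g)>n$, then the expression in braces in \eqref{or} exceeds $1$, while both errors are at most $C(F)$ by \eqref{zero} and the truncation.
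\end{proof}

For Corollary \ref{rates} we need approximating networks of bounded depth. Such networks are known (see \cite{PV} for $L^p$ norms and \cite{Na} for a sharper result in the sup norm). We include a short proof, which adapts the constructions of \cite{Y} and \cite{SH}.

\begin{lemma}\label{approx}
Let $f$ belong to a $\beta$-H\"older ball on $[0,1]^t$ and let $m\ge2$ be an integer. There is a ReLU network $g$ with at most $C$ hidden layers and at most $Cm^t$ nonzero parameters, all in $[-Cm,Cm]$, such that $\|g-f\|_\infty\le Cm^{-\beta}$. The constant $C$ depends only on the ball.
\end{lemma}

\begin{proof}
For $\bnu\in\{0,\dots,m\}^t$ let $\sum_{|\bal|<\beta}c_{\bnu,\bal}\bx^{\bal}$ be the Taylor polynomial of $f$ at $\bnu/m$. Its coefficients are bounded by $C$. The products $\prod_i(1-|mx_i-\nu_i|)_+$ form a partition of unity, so by Taylor's theorem the function
$$P(\bx)=\sum_{\bnu}\sum_{|\bal|<\beta}c_{\bnu,\bal}\,\bx^{\bal}\prod_{i=1}^t(1-|mx_i-\nu_i|)_+$$
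satisfies $\|P-f\|_\infty\le Cm^{-\beta}$. The network
$$\chi_{\bnu}(\bx)=\sigma\Big(1-\sum_{i=1}^t\big[\sigma(mx_i-\nu_i-1)+\sigma(\nu_i-mx_i-1)\big]\Big)$$
equals $1$ if $|m\bx-\bnu|_\infty\le1$ and equals $0$ if $|m\bx-\bnu|_\infty\ge2$. Grouping the indices by their residues modulo $4$, we get
$$P(\bx)=\sum_{\mathbf a\in\{0,1,2,3\}^t}\ \sum_{|\bal|<\beta}\Big(\sum_{\bnu\equiv\mathbf a}c_{\bnu,\bal}\chi_{\bnu}(\bx)\Big)\,\bx^{\bal}\prod_{i=1}^t\Big(\sum_{\nu\equiv a_i}(1-|mx_i-\nu|)_+\Big).$$
This is a sum of at most $C$ products of at most $C$ bounded factors. Each factor, being a coordinate or an expression in parentheses, is computed exactly in bounded depth with $O(m^t)$ parameters of size $O(m)$.

It remains to multiply bounded numbers with error $O(m^{-\beta})$. By polarization and rescaling it is enough to approximate $\psi(y)=y(1-y)$ on $[0,1]$. Let $I$ and $Z$ be the piecewise linear functions with knots $j/m$ that take there the values $\psi(j/m)$ and $j\bmod2$, respectively. Then $\psi=I+m^{-2}\psi\circ Z$. Applying this identity $\lceil\beta/2\rceil$ times and dropping the last term gives an error of at most $m^{-\beta}$. Each of $I$ and $Z$ needs one hidden layer and $O(m)$ parameters of size $O(m)$. Between the subnetworks, each number $y$ is passed on as $\sigma(y)-\sigma(-y)$, so composing them preserves the order of these bounds.
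\end{proof}

\begin{proof}[Proof of Corollary \ref{rates}]
After an affine change of variables, apply Lemma \ref{approx} to each component of $g_i$ with $m_i=\lceil n^{1/(2\beta_i^*+t_i)}\rceil$, and truncate the results to the cube into which $g_i$ maps. Let $g$ be the composition of these networks. The map $g_J\circ\dots\circ g_{i+1}$ is H\"older continuous with exponent $\prod_{j>i}(\beta_j\wedge1)$. Replacing $g_0,\dots,g_J$ by their approximants one after another, we obtain
$$\|g-f_0\|_\infty\le C\sum_im_i^{-\beta_i^*}\le C\sqrt{\phi_n},\qquad s(g)+1\le C\sum_im_i^{t_i}\le Cn\phi_n.$$
The depth of $g$ is bounded by a constant $L_0$ depending on the class, and its parameters are bounded by $Cn\le p$. Now apply Theorem \ref{oracle}.
\end{proof}

We turn to the lower bounds. Let $\bX$ be uniform, and let $\mathcal E_n$ be the event that the first coordinates of $\bX_1,\dots,\bX_n$ are at mutual distance at least $n^{-3}$, that $\max_i|\epsilon_i|\le\ln n-1$, and that $3/4\le\|\epsilon\|_n\le3/2$. Its probability tends to $1$.

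\begin{lemma}\label{interp}
Let the wiring be $\kappa$-expanding with $p\ge n^3$. Let the integer $r\ge1$ and the real number $m$ satisfy $r+h+1\le L/2$ and $1\le m\le k^{\kappa r}\wedge n$. Put
$$\omega=(m^{r+1}n^5)^{2/L},\qquad A=(n/m)\lor\omega.$$
If $n$ is large, $\|f_0\|_\infty\le1$ and $\mathcal E_n$ holds, then there is a network on this wiring, with hidden parameters in $[-\omega,\omega]$, such that $f_\theta(\bX_i)=Y_i$ for all $i$ and $\|\theta\|_1\le8LA$.
\end{lemma}

\begin{proof}
Let $g(\bx)=a_0+\sum_{i=1}^na_i\sigma(x_1-\tau_i)$ be the piecewise linear interpolant of the data in the first coordinate, constant outside the range of the knots $\tau_i$. Then $|a_0|\le\|g\|_\infty\le\ln n$ and $|a_i|\le4n^3\ln n$. So $\sum_{i\ge0}|a_i|+\ln n\le n^5$ for large $n$.

We first find $n$ neurons of layer $1$ that can be collected quickly. The matrix $Q=k^{-r}M_{r+1}\cdots M_2$ is doubly stochastic, and by \eqref{exp} its entries are at most $2/m$. Let $V$ be a set of fewer than $n$ neurons of layer $1$. Averaging over the rows shows that $\sum_{v\notin V}Q_{uv}\ge1/2$ for some neuron $u$ of layer $r+1$. This $u$ can be reached from at least $m/4$ neurons outside $V$. By repeating this choice we find a set $U$ of at most $5n/m$ neurons of layer $r+1$ and distinct neurons $v_1,\dots,v_n$ of layer $1$, each joined by a path to $U$.

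Choose a neuron $z$ of layer $r+h+1$ from which the output can be reached, and join each neuron of $U$ to $z$ by a path. In the union of all chosen paths, keep one outgoing edge at every neuron other than $z$. Then each $v_i$ has a unique route to $z$. At most $n$ kept edges leave each of the layers $1,\dots,r$, and at most $5n/m$ leave each of the layers $r+1,\dots,r+h$.

Let $v_i$ compute $\sigma(x_1-\tau_i)/m$. Give the edge leaving $v_i$ the weight $a_i/(mn^5)$, and add $|a_i|/(m^2n^5)$ to the bias of its endpoint, so that all sums in layer $2$ are nonnegative. Give the weight $1/m$ to the kept edges leaving the layers $2,\dots,r$, and the weight $1$ to the later ones. The input of $z$ is then
$$\frac{g(\bx)-a_0+\sum_{i\ge1}|a_i|}{m^{r+1}n^5}.$$
A bias of absolute value at most $1$ turns it into $(g(\bx)+\ln n)/(m^{r+1}n^5)\ge0$. A path from $z$ to the output has at least $L/2$ edges that end in hidden neurons. Give them equal weights with product $m^{r+1}n^5$; these weights are at most $\omega$. With output weight $1$ and output bias $-\ln n$ we get $f_\theta=g$.

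Each hidden layer contributes at most $6A$ to $\|\theta\|_1$. The output layer contributes $1+\ln n\le2LA$, because $\omega\ge n^{10/L}\ge10L^{-1}\ln n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We work on $\mathcal E_n$. Suppose first that $r$ and $m$ are as in Lemma \ref{interp}, that hidden parameters of size $\omega$ are allowed, and that
\begin{equation}\label{gam}
\gamma^2\le\frac{(nA)^{-1/L}}{256A}.
\end{equation}
Then $\gamma\le1/16$ and $\|Y\|_n\le2$. We prove \eqref{low} under these assumptions.

If $\lambda\le1/(32LA)$, comparison with the interpolating network gives $\|Y-\hat f\|_n^2\le1/4$. Hence $\|\hat f-f_0\|_n\ge\|\epsilon\|_n-1/2\ge1/4\ge\|f_0\|_n$, and \eqref{low} holds.

Let $\lambda>1/(32LA)$, and let $a$ and $b$ be the $l_1$ norms of the hidden and the output parameters of $\hat\theta$. The output parameters may be multiplied by any $t>0$, so the function $t\mapsto\|Y-t\hat f\|_n^2+\lambda(a+tb)$ has a minimum at $t=1$. Thus $2\langle Y-\hat f,\hat f\rangle_n=\lambda b$, and
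$$\|Y\|_n^2=\|Y-\hat f\|_n^2+\lambda b+\|\hat f\|_n^2.$$
Together with \eqref{zero}, this gives $\lambda a\le\|\hat f\|_n^2$ and $\lambda b\le4$. If $\|\hat f\|_n>2\gamma$, then $\|\hat f-f_0\|_n>\gamma\ge\|f_0\|_n$, and \eqref{low} holds again. Otherwise,
$$\frac aL\le128A\gamma^2\le\frac12(nA)^{-1/L},\qquad b\le128LA.$$
By the inequality of arithmetic and geometric means, for all $\bx,\bx'\in[0,1]^d$,
$$|\hat f(\bx)-\hat f(\bx')|\le\prod_{j=1}^{L+1}\|\hat W_j\|_1\le b\Big(\frac aL\Big)^L\le\frac{128L}{2^Ln}\le\frac1n,$$
since $L\ge14$. So $\hat f$ is within $1/n$ of a constant, which proves \eqref{low}.

It remains to choose $r$ and $m$. In case (i) let $\Gamma=k^{\sqrt L}\wedge n$, $r=\lceil\sqrt L/4\rceil$ and $m=\Gamma^{\kappa/4}$. As $L\ge256\lor14h$, the conditions of Lemma \ref{interp} hold. We have $m^{r+1}\le k^{L/16+\sqrt L/2}\le k^{L/4}$ and $n^5\le k^{5h/3}\le k^{L/4}$, so $\omega\le k$ is allowed. Since $m\le n^{1/4}$, we also have $\omega\le\sqrt n$, and hence $A=n/m\le n$. Finally, $n^{1/L}\le k\wedge n^{1/\sqrt L}=\Gamma^{1/\sqrt L}$, so that
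$$(nA)^{1/L}\le\Gamma^{2/\sqrt L}\le\Gamma^{\kappa/8}.$$
This gives \eqref{gam}.

In case (ii) let $r=h$ and $m=n$. The conditions of Lemma \ref{interp} hold, and $A=\omega=n^{2(h+6)/L}\le n^{14h/L}\le B\wedge n$. Therefore $A(nA)^{1/L}\le n^{16h/L}$, which is \eqref{gam}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{iff}]
If $\sqrt L\ln k=o(\ln n)$, apply Corollary \ref{rates}. Otherwise $k^{\sqrt L}\ge n^c$ along a subsequence, for some $c\in(0,1]$. By case (i) of Theorem \ref{lower}, for any choice of $\lambda$ the error $R_n$ at $f_0(\bx)=\gamma x_1$ is then at least a constant times $n^{-1+c\kappa/8}$. These functions belong to the unit $\beta$-H\"older ball for every $\beta>1$. For large $\beta$, the lower bound exceeds $\phi_n=n^{-2\beta/(2\beta+d)}$ by a positive power of $n$.
\end{proof}

\end{document}
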